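# PREDICTABLE DISTRACTORS FORGE STATE TRAJECTORIES UP TO A RATE–DISTORTION LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A self-predictive world model can fill its state with a predictable distractor and still match any prescribed law of a single state. A natural defense is to prescribe the joint law of several consecutive states. We prove that this fails for every finite window. Any aperiodic deterministic distractor reproduces exactly the window law of any β-mixing process, and every optimizer remains task-blind. We then determine where the failure ends. For a noisily observed rotation and encoders of limited memory, the least state variance that must come from outside the distractor converges to the distortion–rate function of the target. Finally, in a Gaussian world, long windows force linear recovery of the signal, with an error bound independent of the state dimension. Prescribing the entire trajectory law makes recovery exact.

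## 1 INTRODUCTION

Joint-embedding world models learn by predicting their own future embeddings, with a regularizer that keeps the embeddings from becoming constant (Balestriero & LeCun, 2025; Maes et al., 2026). This recipe favors whatever is easiest to predict, including irrelevant backgrounds (Sobal et al., 2022).

Anonymous (2027, Theorems 2 and 3) makes the failure precise. A deterministic distractor can give the state any prescribed distribution at zero prediction loss, while carrying no information about the task. That theorem concerns the state at one time. So do the related impossibility results of Zhang et al. (2026) and Chen (2026). They leave open whether a regularizer can detect the distractor from the way the state moves. Such regularizers are already in use: PairSIGReg constrains two consecutive embeddings jointly (Wang & Gao, 2026).

We answer this question in the environment of Anonymous (2027). Our contributions are:

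- **Collapse for every finite window.** We extend the impossibility theorem from one state to any finite number of consecutive states, with exact equality of laws. Among laws with densities, our condition on the target is also necessary (Theorem 1).
- **A sharp limit.** We prove matching bounds on how much of the state a noisy rotating distractor can supply, for every ergodic target of finite variance (Theorem 2).
- **Recovery from long windows.** We show that a constraint on the state's law alone can identify a Gaussian signal in the presence of any noisy predictable distractor (Theorem 3).

## 2 COLLAPSE UNDER TRAJECTORY CONSTRAINTS

**Environment.** Write $h=o_{\le0}$ and $\tau=o_{>0}$. All spaces are standard Borel, and null sets are ignored. In environment (E), the observation $o_t=(o^P_t,o^S_t,o^U_t)$ has three independent stationary components:

- **(P) Predictable distractor.** $o^P_t=x(\theta_t)+\epsilon_t$, with i.i.d. noise independent of $\theta_0$. Here $\theta_{t+1}=g(\theta_t)$, where $g$ is invertible, bi-measurable and preserves a non-atomic law $\pi$. Each of $h$ and $\tau$ determines $\theta_0$.
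- **(S) Signal.** The maximal correlation between its past and its future is $\rho_1<1$.
- **(U) Unpredictable distractor.** The $o^U_t$ are i.i.d.

The distractor is *aperiodic* if $g^k\theta_0\neq\theta_0$ a.s. for all $k\ge1$. Put $I_n=I(\theta_0;o^P_{1:n})$, in nats. The distractor is *noisy* if $I_1<\infty$, as happens with non-degenerate Gaussian noise and square-integrable $x$.

**States and windows.** A *state* is a process $Z_t=F((o_{t+k})_{k\in\mathbb Z})\in\mathbb R^K$. It has *span* $H$ if $F$ reads at most $H$ consecutive frames. Its *$n$-window law* is the law of $Z_{1:n}$. It is *task-blind* if it is independent of the signal process.

A past encoder $\Phi(h)$ and a future encoder $\Psi(\tau)$ each generate a state by shifting time. They are trained to minimize

$$\mathcal L(\Phi,\Psi)=\mathbb E|\Phi-\Psi|^2 .$$

Under whitening, this is the same as maximizing alignment. We measure the variance that the distractor does not supply by

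$$V(Z)=\mathbb E\big|Z_0-\mathbb E[Z_0\mid\theta_0]\big|^2 ,$$

and use the same notation for a single random vector. Since $\sigma(\theta_t)=\sigma(\theta_0)$, time shifts do not change $V$.

**No finite window prevents collapse.** A stationary process $Y$ is *β-mixing* if the total variation distance between the law of $(Y_{\le0},Y_{\ge\ell})$ and the product of its marginals tends to zero. Call a law on $(\mathbb R^K)^n$ *admissible* if it is the $n$-window law of such a process. Every stationary window law with a positive density is admissible, including every non-degenerate Gaussian one. Singular laws are allowed too.

For an aperiodic distractor and an admissible law $Q$, Theorem 1 shows:

- Some $f$ makes $(f(\theta_1),\dots,f(\theta_n))$ have law exactly $Q$.
- Under any window constraint that permits $Q$, every minimizer of $\mathcal L$ is task-blind.
- For noisy distractors, the same holds with a single encoder and a predictor that reads only past states.

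For product laws it suffices that no period is shorter than $n$. At $n=1$ this condition is empty, and we recover Theorem 3 of Anonymous (2027).

The target may even be the true law of a β-mixing signal. Moreover, any objective computed from the $n$-window law gives each β-mixing state the same score as some task-blind state.

The one-time argument does not extend directly, because windows overlap. Each value $f(\theta)$ must serve in all $n$ positions. Our proof cuts the target into loops with independent endpoints and lays them along the orbits of $g$.

## 3 THE LIMIT OF COLLAPSE

The encoder above reads $\theta_t$ exactly. With observation noise and span $H$, a window of $n$ states contains at most $I_{n+H-1}$ nats about the distractor. Determinism forces these states to share that information: $I_n=o(n)$ for every noisy distractor (Lemma 2).

### 3.1 A Rate–Distortion Law

Let the distractor be a Diophantine rotation of the $d$-torus, observed with noise level $\sigma$. Let the window grow and the noise shrink so that

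$$\frac{d\log(1/\sigma)}{n}\to R .$$

Allow a span of, say, $n^2$, and require the window law to match an ergodic target up to a vanishing per-frame Wasserstein error. Then (Theorem 2)

$$\inf V(Z)\longrightarrow D(R),$$

where $D$ is the target's distortion–rate function. The best prediction loss lies between $(1-\rho_1^2)D(R)$ and $D(R)$ in the limit.

For an i.i.d. standard Gaussian target, $D(R)=Ke^{-2R/K}$. The largest share of the state variance that the distractor can supply is therefore $1-e^{-2R/K}$. Collapse is complete when $nK\ll d\log(1/\sigma)$ and fades when $nK\gg d\log(1/\sigma)$.

### 3.2 Recovering the Signal

Suppose the signal is an injective image of a $K$-dimensional Gaussian autoregression $s_t$ with correlation $\rho$, as in Klindt et al. (2026). Require both encoders to have span $H$ and the $n$-window law of $s$. Then every pair with loss no larger than that of $(s_0,s_1)$ satisfies

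$$\mathbb E|\Phi-O(\theta_0)s_0|^2\le\frac{32}{\rho(1-\rho)}\,\frac{I_{n+H-1}}{n}$$

for some orthogonal matrices $O(\theta)$ (Theorem 3). At fixed span, the bound tends to zero for every noisy distractor.

If the entire trajectory law is prescribed, no limit on span is needed. The error is zero and $O$ is constant along each trajectory, so distances within an episode are exactly those of the signal.

### 3.3 Discussion

Take a noisy aperiodic distractor, unrestricted encoders, and the true Gaussian signal law as the target. For every finite window, all optimizers are independent of the signal. For the infinite window, all optimizers are orthogonal transformations of the signal.

**Limitations.** These are population statements about measurable encoders. They do not address optimization or the cost of estimating a window law. Constraints that read actions or raw observations, including contingent self-prediction, lie outside Theorem 1. Theorem 2 determines $V$ exactly but the prediction loss only within the factor $1-\rho_1^2$. Recovery assumes that the target has the signal's dimension and correlation.

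## 4 RELATED WORK

**Collapse and identifiability.** The closest work is Anonymous (2027), whose environment we use and whose spectral gap appears here as Lemma 1. Zhang et al. (2026) treat static backgrounds under marginal constraints. Chen (2026) shows that all optimizers can be task-blind under marginal penalties when the background is slow and random. Wang & Gao (2026) obtain identifiability from pairwise Gaussianity for information-preserving encoders, an assumption we do not make. The Hermite argument in Theorem 3 follows Klindt et al. (2026). We add control of the state's law conditional on the distractor.

**Coding with prescribed marginals.** Exact coding to a given window law is due to Kieffer (1980) for finite alphabets and Alpern & Prasad (1989) for countable Markov chains. Theorem 1(i) treats continuous, possibly singular, targets. It uses Alpern's towers and the splitting idea of Nummelin (1978) and Athreya & Ney (1978). A finite-valued form of Lemma 3 for ergodic systems appears in Kosloff & Volný (2022).

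**Information limits.** Bialek et al. (2001) emphasized the sublinear growth of predictive information. Theorem 3(i) is the classical independence of zero-entropy and Kolmogorov factors (Pinsker, 1960), applied through Lemma 2. Lossy coding with a prescribed output law was studied by Saldi et al. (2015), and Lemma 5 uses soft covering (Wyner, 1975; Cuff, 2013). Here one stationary encoder must serve all window positions and read its codeword index from a noisy rotation.

## 5 CONCLUSION

A deterministic distractor can imitate the dynamics of a state, as well as its distribution, over any finite window. Noise limits the imitation, and for rotations the limit is the target's distortion–rate function. A distributional regularizer becomes effective when its window demands more information than the encoder can extract from the distractor.

## REFERENCES

S. Alpern. Return times and conjugates of an antiperiodic transformation. *Ergodic Theory Dynam. Systems*, 1981.

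S. Alpern and V. S. Prasad. Coding a stationary process to one with prescribed marginals. *Ann. Probab.*, 1989.

S. Alpern and V. S. Prasad. MultiTowers, conjugacies and codes. *Proc. Amer. Math. Soc.*, 2008.

Anonymous. Learning world models with contingent self-prediction. Submitted to ICLR, 2027.

K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.*, 1978.

R. Balestriero and Y. LeCun. LeJEPA. arXiv:2511.08544, 2025.

T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

W. Bialek, I. Nemenman, and N. Tishby. Predictability, complexity, and learning. *Neural Comput.*, 2001.

R. C. Bradley. Basic properties of strong mixing conditions. *Probab. Surv.*, 2005.

T. Chen. Why JEPA and LeJEPA can fail at every global optimum. arXiv:2612.26987, 2026.

P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

R. M. Gray. *Entropy and Information Theory*, 2nd ed. Springer, 2011.

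J. C. Kieffer. On coding a stationary process to achieve a given marginal distribution. *Ann. Probab.*, 1980.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

Z. Kosloff and D. Volný. Local limit theorem in deterministic systems. *Ann. Inst. H. Poincaré Probab. Statist.*, 2022.

L. Maes et al. LeWorldModel. arXiv:2603.19312, 2026.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

M. S. Pinsker. Dynamical systems with completely positive or zero entropy. *Dokl. Akad. Nauk SSSR*, 1960.

N. Saldi, T. Linder, and S. Yüksel. Output constrained lossy source coding with limited common randomness. *IEEE Trans. Inf. Theory*, 2015.

V. Sobal et al. Joint embedding predictive architectures focus on slow features. arXiv:2211.10831, 2022.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

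C. Wang and X. Gao. Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874, 2026.

A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

W. Zhang, B. Terver, M. Rabbat, Y. LeCun, and R. Balestriero. H-JEPA. arXiv:2610.06805, 2026.

## A THEORETICAL RESULTS

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for its $L^2$ norm, and $\operatorname{Ent}$ for Shannon entropy. Besides textbook probability, we use four published results.

- **Towers** (Alpern, 1981; Alpern & Prasad, 2008). Let $g$ be aperiodic, and let $(q_k)_{k\ge1}$ be a probability vector whose support has greatest common divisor 1. There are sets $B_k$ with $k\pi(B_k)=q_k$ such that the sets $g^iB_k$, $0\le i<k$, partition the space.
- **Mixing criterion** (Bradley, 2005, §3.2). A stationary, ergodic, aperiodic Markov chain $W$ is β-mixing if, for some $k$, the law of $(W_0,W_k)$ is at total variation distance less than 1 from the product of its marginals.
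- **Source coding** (Berger, 1971; Gray, 2011). For stationary ergodic square-integrable $Y$, let $D(R)$ be the infimum of $\mathbb E|Y_{1:m}-\hat Y|^2/m$ over all $m$ and all $\hat Y$ with $I(Y_{1:m};\hat Y)\le mR$. This function is nonincreasing and continuous on $(0,\infty]$, with $D(\infty)=0$. For $0<R<\infty$ and $\delta>0$, some block length $\ell$ admits a code with at most $e^{\ell R}$ words and per-letter squared error at most $D(R)+\delta$.
- **Transport** (Talagrand, 1996). If $\Gamma$ is a non-degenerate Gaussian law with covariance at most $\lambda\mathbf I$, then $W_2^2(\nu,\Gamma)\le2\lambda\,\mathrm{KL}(\nu\|\Gamma)$ for every law $\nu$.

### Lemma 1: Loss and non-distractor variance

*For square-integrable $\Phi(h)$ and $\Psi(\tau)$,*

$$\mathcal L(\Phi,\Psi)\ge(1-\rho_1^2)V(\Psi),\qquad \|\Psi-\mathbb E[\Psi\mid h]\|^2\le V(\Psi).$$

*Proof.* Put $\psi=\Psi-\mathbb E[\Psi\mid\theta_0]$. Average $\psi$ over the future noise and the future of (U), obtaining $\bar\psi(\theta_0,o^S_{>0})$. This is centered for almost every fixed $\theta_0$. Independence gives $\mathbb E[\psi\mid h]=\mathbb E[\bar\psi\mid\theta_0,o^S_{\le0}]$, whose norm is at most $\rho_1\|\psi\|$. Since $h$ determines $\theta_0$, the least loss over $\Phi$ equals $\|\psi\|^2-\|\mathbb E[\psi\mid h]\|^2$. Both bounds follow. □

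### Lemma 2: Noisy distractors supply sublinear information

*If $I_1<\infty$, then $I_n=o(n)$. Moreover, $\operatorname{Ent}(\xi_{1:n})=o(n)$ for every finite-valued $\xi_t=\xi(\theta_t)$.*

*Proof.* By independence of the components, $o^P_{\le t}$ alone determines $\theta_t$, and hence $\theta_0$. The frames $o^P_t$ are independent given $\theta_0$, so

$$I_{k+1}-I_k=I_1-I(o^P_0;o^P_{-k:-1}).$$

The last term increases to $I(o^P_0;o^P_{<0})\ge I_1$. Thus the nonnegative increments tend to zero.

Given $\delta>0$, martingale convergence gives $k$ with $\operatorname{Ent}(\xi_0\mid o^P_{-k:0})\le\delta$. Then $\operatorname{Ent}(\xi_{1:n})\le I_{n+k}+n\delta$. □

### Lemma 3: A deterministic system supplies independent draws

*Let $g$ be an automorphism of a non-atomic standard probability space, with $g^k\theta\ne\theta$ a.s. for $0<k<n$. Let $L$ be a countably valued measurable function. There is a measurable $u$ such that $u,u\circ g,\dots,u\circ g^{n-1}$ are i.i.d. uniform on $[0,1]$ and jointly independent of $L$.*

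*Proof.* Enumerate a countable algebra $(A_j)$ that separates points. Let $\kappa(\theta)$ be the least $j$ with $\theta\in A_j$ and $g^k\theta\notin A_j$ for all $0<|k|<n$. The values of $\kappa$ at any $n$ consecutive orbit points are distinct.

Given a countably valued $G$, define a sign $b$ on $\{\kappa=j\}$ by induction on $j$. Let $b_{<j}$ be the part already defined, extended by zero. Partition $\{\kappa=j\}$ according to the values of $(G,b_{<j})\circ g^k$ for $|k|<n$. Split each of these countably many cells into two halves of equal measure. Set $b=1$ on one half and $b=-1$ on the other.

Let $S\subseteq\{0,\dots,n-1\}$ be nonempty and let $\varphi$ be bounded. Decompose according to the index $i\in S$ at which $\kappa\circ g^i$ is largest, and shift by $g^{-i}$:

$$\mathbb E\Big[\varphi(G)\prod_{i\in S}b\circ g^i\Big]=\sum_{i\in S}\sum_j\mathbb E\Big[b\,\mathbf 1_{\kappa=j}\,\varphi(G\circ g^{-i})\prod_{k\in S\setminus\{i\}}b_{<j}\circ g^{k-i}\Big].$$

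Each term vanishes, because the factor multiplying $b$ is constant on every cell. Hence $(b\circ g^i)_{0\le i<n}$ is uniform on $\{\pm1\}^n$ and independent of $G$.

Construct signs $b^{(1)},b^{(2)},\dots$ in this way, each time letting $G$ record $L$ and the $n$-windows of all earlier signs. Take $u=\sum_{r\ge1}2^{-r}(1+b^{(r)})/2$. □

### Lemma 4: Mixing transitions decompose into loops

*Let $W$ be stationary and β-mixing. There is a random path $(X_0,\dots,X_L)$ with $L\ge1$ and $\mathbb EL<\infty$ such that:*

*(i) $X_0,X_L,L$ are independent, and $X_0,X_L$ have a common law $\nu$;*

*(ii) the support of $L$ contains two consecutive integers;*

*(iii) $\mathbb E\sum_{i<L}\varphi(X_i,X_{i+1})=\mathbb EL\cdot\mathbb E\varphi(W_0,W_1)$ for all bounded measurable $\varphi$.*

*Proof.* Let $\mu$ be the law of $W_0$. A *segment* is a random path of fixed length in which every step has the law of $(W_0,W_1)$. Two segments can be glued at a shared endpoint, conditionally independently given that point. The result is again a segment.

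*Step 1 (a product component).* Choose $\ell$ so that the law of $(W_0,W_k)$ is at total variation distance less than $1/32$ from $\mu\otimes\mu$ for $k=\ell,\ell+1$. Let $p_k$ be the density of its absolutely continuous part. Then $(\mu\otimes\mu)\{p_k<1/2\}<1/16$.

Let $C$ consist of those $x$ for which each of

$$\{p_\ell(x,\cdot)<\tfrac12\},\qquad\{p_\ell(\cdot,x)<\tfrac12\},\qquad\{p_{\ell+1}(\cdot,x)<\tfrac12\}$$

has measure at most $1/4$. Markov's inequality gives $\mu(C)>1/4$. For $x,z\in C$ and $k\in\{\ell,\ell+1\}$,

$$\int p_\ell(x,y)p_k(y,z)\,\mu(dy)\ge\tfrac18 .$$

Put $a=2\ell$. Gluing $W_{0:\ell}$ to a copy of $W_{0:k}$ gives segments $S_a$ and $S_{a+1}$, of lengths $a$ and $a+1$, whose endpoint laws dominate $\frac18\mu|_C\otimes\mu|_C$.

Now follow either $S_a$ or $S_{a+1}$ by a copy of $S_a$, and call the shared point the *joint*. In both cases the law of (start, joint, end) dominates $c\,\nu^{\otimes3}$, where $\nu=\mu(\cdot\mid C)$ and $c=\mu(C)^3/64$. *Mark* this double segment with probability equal to the density of $c\,\nu^{\otimes3}$ with respect to that law. Given a mark, the three points are i.i.d. with law $\nu$.

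*Step 2 (a chain of pieces).* A *piece* is one of three equally likely types: an unmarked step $(W_0,W_1)$, or one of the two double segments. Its start and end both have law $\mu$. Gluing therefore produces a stationary Markov chain of pieces $(\Pi_j)_{j\in\mathbb Z}$.

This chain is ergodic. Its transitions depend only on endpoints, so it suffices to check the endpoint chain. Because of the single-step type, an invariant set $A$ satisfies $\mathbf 1_A(W_0)=\mathbf 1_A(W_1)$ a.s. Mixing then gives $\mu(A)\in\{0,1\}$.

*Step 3 (cutting at joints).* Condition on $\Pi_0$ being marked, and let $J>0$ index the next marked piece. Let $X$ run from the joint of $\Pi_0$ to the joint of $\Pi_J$.

Given the types, marks and endpoints of all pieces, the joints of marked pieces are i.i.d. with law $\nu$. These data determine $J$ and $L$, which proves (i). The end of $\Pi_0$ has law $\nu$, so $\Pi_1$ is a marked piece of either double type with positive probability. Thus $L$ takes the values $2a$ and $2a+1$, which proves (ii).

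Let $T_j$ be the sum of $\varphi$ over the steps of $\Pi_j$. Kac's formula gives

$$\mathbb E\Big[\sum_{0\le j<J}T_j\,\Big|\,\Pi_0\text{ marked}\Big]=\frac{\mathbb E[\operatorname{length}\Pi_0]}{\mathbb P(\Pi_0\text{ marked})}\;\mathbb E\varphi(W_0,W_1).$$

The path $X$ is obtained from $\Pi_0,\dots,\Pi_{J-1}$ by removing the part of $\Pi_0$ before its joint and adding the corresponding part of $\Pi_J$. These parts have the same law, since the first-return map preserves the conditioned measure. So the right side also equals $\mathbb E\sum_{i<L}\varphi(X_i,X_{i+1})$. Taking $\varphi=1$ identifies the prefactor as $\mathbb EL$. □

### Theorem 1: Every finite window can be forged

*In (E), fix $K,n\ge1$ and a law $Q$ on $(\mathbb R^K)^n$. Assume one of the following:*

*(a) $g$ is aperiodic and $Q$ is admissible;*

*(b) $Q=Q_1^{\otimes n}$, and $g^k\theta_0\neq\theta_0$ a.s. for $0<k<n$.*

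*Let $\mathcal C$ be any set of laws containing $Q$. Then:*

*(i) Some measurable $f$ satisfies $(f(\theta_1),\dots,f(\theta_n))\sim Q$.*

*(ii) Over pairs $(\Phi,\Psi)$ whose $n$-window laws lie in $\mathcal C$, the minimum of $\mathcal L$ is zero. Every minimizer is a function of $\theta_0$, and hence task-blind.*

*(iii) If the distractor is noisy, the same holds for $\mathbb E|Z_1-P(Z_{\le0})|^2$, minimized over measurable predictors $P$ and states $Z_t=\Phi(o_{\le t})$ with $n$-window law in $\mathcal C$.*

*Conversely, suppose a law $Q$ has a density with respect to $\lambda^{\otimes n}$ for some σ-finite measure $\lambda$. If (i) holds for an irrational circle rotation, then $Q$ is admissible.*

*Proof.* **Claim (i).** Under (b), compose the function $u$ of Lemma 3 with a map sending the uniform law to $Q_1$.

Under (a), let $Y$ be β-mixing with $n$-window law $Q$. Apply Lemma 4 to $W_t=Y_{t:t+n-1}$. Take towers with $q_k=k\,\mathbb P(L=k)/\mathbb EL$, and put $B=\bigcup_kB_k$. Then $\pi(B)=1/\mathbb EL$. The return time $\hat L$ to $B$ equals $k$ on $B_k$, so under $\pi(\cdot\mid B)$ it has the law of $L$. The first-return map $g_B$ is an aperiodic automorphism.

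Apply Lemma 3 to $g_B$ and $\hat L$ with window length 2. Split the digits of $u$ into two independent uniforms $u',u''$, and transform $u'$ into $\xi\sim\nu$. By Lemma 4(i),

$$(\xi,\ \xi\circ g_B,\ \hat L)\ \sim\ (X_0,X_L,L),$$

and $u''$ is independent of this triple. Use $u''$ to sample from the conditional law of the path given its endpoints and length. This defines a measurable path $X(\theta)$ for $\theta\in B$, with the law in Lemma 4. It runs from $\xi(\theta)$ to $\xi(g_B\theta)$ in $\hat L(\theta)$ steps.

Set $w(g^i\theta)=X_i(\theta)$ for $\theta\in B$ and $0\le i<\hat L(\theta)$. The identity also holds at $i=\hat L(\theta)$, since each path ends where the next begins. Therefore

$$\int\varphi(w,w\circ g)\,d\pi=\pi(B)\,\mathbb E\sum_{i<L}\varphi(X_i,X_{i+1})=\mathbb E\varphi(W_0,W_1).$$

In particular, $w\sim Q$, and the last $n-1$ entries of $w$ a.s. equal the first $n-1$ entries of $w\circ g$. If $f$ is the first entry of $w$, it follows that $w=(f,f\circ g,\dots,f\circ g^{n-1})$.

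**Claim (ii).** The pair $\Phi=\Psi=f(\theta_0)$ is feasible and has zero loss. At any minimizer, $\Phi=\Psi$ a.s. Lemma 1, applied to bounded functions of this common value, shows that it is a function of $\theta_0$.

**Claim (iii).** Let $Z_t=f(\theta_t)$. By Lemma 2, every finite quantization of $Z$ has entropy rate zero, so its value at time 1 is determined by its past. Hence $Z_{\le0}$ determines $Z_1$, and zero loss is attained.

At any zero-loss solution, induction shows that every $Z_k$ is a function of $h$. Fix a bounded measurable $\chi$ and $\delta>0$. Martingale convergence and stationarity give $k$ and $\psi(o_{1:k})$ with $\|\chi(Z_k)-\psi\|\le\delta$. By Lemma 1,

$$V(\chi(Z_0))^{1/2}\le\delta+V(\psi)^{1/2}\le\delta+\delta(1-\rho_1^2)^{-1/2}.$$

Letting $\delta\to0$ shows that $Z_0$ is a function of $\theta_0$.

**Converse.** Every law is admissible when $n=1$, so let $n\ge2$. Extend $Q$ to a stationary Markov process $Y$ of order $n-1$, and let $W$ be its chain of $(n-1)$-blocks. The law of $(W_0,W_{n-1})$ has a density with respect to $\lambda^{\otimes(2n-2)}$. It is therefore absolutely continuous with respect to the product of its marginals, and their distance is less than 1.

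If $W$ were non-ergodic or periodic, there would be nontrivial sets $A_i$, indexed modulo some $p\ge1$, with $\mathbf 1_{A_i}(W_0)=\mathbf 1_{A_{i+1}}(W_1)$ a.s. These identities depend only on $Q$, so they would also hold for the blocks of $f(\theta_t)$. That would give a nontrivial invariant set for the irrational rotation $g^p$, which is impossible. The mixing criterion now shows that $Y$ is β-mixing. □

The same criterion proves the assertion in §2 about positive densities. In that case the $(n-1)$-step transition density of $W$ is positive, so $W$ is ergodic and aperiodic.

### Lemma 5: One codebook serves a sliding window

*Let $X$ be stationary and ergodic, with a finite alphabet in $\mathbb R^K$. Suppose a code of block length $\ell$ has at most $e^{\ell R_1}$ words and per-letter squared error at most $a^2$. Let $N=Cn$, where $C$ is a fixed multiple of $\ell$, and let $M=M_n$ satisfy $\liminf n^{-1}\log M>R_1$.*

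*There are words $y^1,\dots,y^M$ of length $N$, built from codewords, and laws $P_1,\dots,P_M$ on length-$N$ words in the alphabet of $X$, with the following property. Draw $w$ uniformly from $\{1,\dots,M\}$, then $\tilde X\sim P_w$, and independently draw $j$ uniformly from $\{1,\dots,N-n+1\}$. As $n\to\infty$,*

$$\tfrac1N\,\mathbb E|\tilde X-y^w|^2\le a^2+o(1),\qquad \mathrm{TV}\big(\operatorname{law}\tilde X_{j:j+n-1},\ \operatorname{law}X_{1:n}\big)\to0 .$$

*Proof.* Encode $X_{1:N}$ block by block to obtain $\hat X$. Fix a window of length $n$ and enlarge it to a union of blocks, of total length at most $n+2\ell$. Let $A$ be this part of $X$ and $G$ its encoding. Let $B=(B^-,B^+)$ be the parts of $X_{1:N}$ to its left and right. Then $G$ is a function of $A$, and $\hat X$ is a function of $(B,G)$.

Write $p$ for probability mass functions evaluated at the realized values. Then

$$\frac{p(A\mid\hat X)}{p(A)}=\frac{p(A\mid\hat X)}{p(A\mid B,G)}\cdot\frac1{p(G\mid B)}\cdot\frac{p(B^-)p(B^+)}{p(B)}\cdot\frac{p(X_{1:N})}{p(B^-)p(A)p(B^+)} .$$

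The first and third factors have expectation at most 1. The second has expectation at most the number of values of $G$, which is at most $e^{(n+2\ell)R_1}$. If $\mathfrak h$ is the entropy rate of $X$, the Shannon–McMillan theorem gives

$$\max_{k\le N}\mathbb E\big|\log p(X_{1:k})+k\mathfrak h\big|=o(n).$$

So the logarithm of the fourth factor is $o(n)$ in $L^1$, uniformly in the window. Choose $R_2$ strictly between $R_1$ and $\liminf n^{-1}\log M$. By Markov's inequality, the whole ratio exceeds $e^{nR_2}$ with probability at most some $\eta_n\to0$, again uniformly.

Draw the $y^w$ independently from the law of $\hat X$, and put $P_w=\operatorname{law}(X_{1:N}\mid\hat X=y^w)$. For each value $v$ of $A$, truncate $p(v\mid y^w)$ to zero when it exceeds $e^{nR_2}p(v)$. The expected total mass removed is at most $\eta_n$. The truncated variable has second moment at most $e^{nR_2}p(v)^2$. Its average over $w$ thus has standard deviation at most $p(v)(e^{nR_2}/M)^{1/2}$. Summing over $v$,

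$$\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_wp(\cdot\mid y^w),\ \operatorname{law}A\Big)\le\eta_n+\tfrac12\big(e^{nR_2}/M\big)^{1/2}\to0 .$$

Restrict to the original window and average over its position. This gives the second conclusion in probability over the codebook. The per-letter errors of the $M$ words are bounded and i.i.d., with mean at most $a^2$, so the first conclusion also holds in probability. Some sequence of codebooks therefore satisfies both. □

### Theorem 2: The distortion–rate function is the limit of collapse

*Let $Y$ be a stationary ergodic square-integrable process in $\mathbb R^K$, with distortion–rate function $D$. For a square-integrable state, define*

$$\operatorname{gap}_n(Z)=n^{-1/2}\,W_2(\operatorname{law}Z_{1:n},\operatorname{law}Y_{1:n}).$$

*(i) In every environment (E), each state of span $H$ satisfies*

$$V(Z)^{1/2}\ge D(I_{n+H-1}/n)^{1/2}-\operatorname{gap}_n(Z).$$

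*(ii) Let $\theta_0$ be uniform on $\mathbb R^d/\mathbb Z^d$, and let $o^P_t=\theta_0+t\alpha+\epsilon_t \pmod 1$ with $\epsilon_t\sim\mathcal N(0,\sigma_n^2\mathbf I_d)$. Assume $\operatorname{dist}_\infty(k\alpha,\mathbb Z^d)\ge c_0k^{-b}$ for some $c_0,b>0$ and all $k\ge1$, as holds for almost every $\alpha$. Let $o^U_0$ be non-atomic, and suppose*

$$\frac{d\log(1/\sigma_n)}n\to R\in(0,\infty],\qquad \frac{H_n}n\to\infty,\qquad \log H_n=o(n).$$

*Let $V_n(\gamma)$ be the infimum of $V(Z)$ over states of span $H_n$ with $\operatorname{gap}_n(Z)\le\gamma$. Then*

$$\lim_{\gamma\downarrow0}\liminf_{n\to\infty}V_n(\gamma)=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}V_n(\gamma)=D(R).$$

*(iii) Over future encoders in the same class, the infimum of $\|\Psi-\mathbb E[\Psi\mid h]\|^2$ lies between $(1-\rho_1^2)V_n(\gamma)$ and $V_n(\gamma)$.*

The rotation satisfies (P), since coordinatewise circular averages of $o^P_t-t\alpha$ recover $\theta_0$ from either half of the trajectory.

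*Proof.* **Claim (i).** Generate $Y_{1:n}$ from $Z_{1:n}$ through an optimal coupling, using independent randomness. Put $\hat Y=\mathbb E[Z_{1:n}\mid\theta_0]$. Data processing and independence of the components give

$$I(Y_{1:n};\hat Y)\le I(Z_{1:n};\theta_0)\le I_{n+H-1}.$$

Hence

$$D(I_{n+H-1}/n)^{1/2}\le n^{-1/2}\|Y_{1:n}-\hat Y\|\le\operatorname{gap}_n(Z)+V(Z)^{1/2}.$$

**Claim (ii), lower bound.** Represent $\theta_0$ in $[0,1)^d$. The observations $o^P_t$ are functions of the real vectors $\theta_0+\epsilon_t$, whose sample mean is sufficient for $\theta_0$. The Gaussian channel bound gives

$$I_m\le\frac d2\log\Big(1+\frac m{12\sigma_n^2}\Big).$$

Thus $\limsup I_{n+H_n-1}/n\le R$. Apply (i) and the continuity of $D$.

**Claim (ii), upper bound.** Fix $0<R_1<R_3<R$ and $0<\delta<\gamma/2$. Quantize $Y$ letter by letter to a finite-valued process $X$ with $\|X_0-Y_0\|\le\delta$. Source coding for $Y$, followed by nearest-word encoding of $X$, gives a code as in Lemma 5 with $a=D(R_1)^{1/2}+2\delta$. Let $\Lambda$ bound the norms of all letters of $X$ and of the code. Choose a multiple $C$ of $\ell$ with $2\Lambda/\sqrt C<\gamma/2$, and set $N=Cn$.

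*Step 1 (a grid that follows the rotation).* Divide the torus into $n^{2d}$ boxes of side $n^{-2}$, and consider the points $k\alpha$ for $0\le k\le e^{nR_3/d}$. Subtract the smallest index in the fullest box from the largest. This gives an integer $q$ with

$$n^{-2d}e^{nR_3/d}-1\le q\le e^{nR_3/d},\qquad q\alpha=p+v,\quad p\in\mathbb Z^d,\quad|v|_\infty\le n^{-2}.$$

The cell $c=\lfloor q\theta_0\rfloor$ is uniform on $(\mathbb Z/q\mathbb Z)^d$, and the fractional part of $q\theta_0$ is uniform on $[0,1)^d$. Since $q\sigma_n$ is exponentially small, $\max_{1\le t\le n}|tv+q\epsilon_t|\to0$ in probability. So with probability $1-o(1)$,

$$\lfloor q\,o^P_t\rfloor=c+tp\pmod q\qquad\text{for all }1\le t\le n.\tag{1}$$

*Step 2 (addresses).* Let $r$ be the order of $p$ modulo $q$. Then $c_0r^{-b}\le\operatorname{dist}_\infty(r\alpha,\mathbb Z^d)\le r/q$, so $r/N\to\infty$. Cut every cycle of translation by $p$ into runs of $N$ consecutive cells, discarding fewer than $N$ cells per cycle. The runs cover a fraction $1-o(1)$ of the cells, and their number is $M=e^{nR_3-o(n)}$. Give the $j$-th cell of run $w$ the *address* $(w,j)$.

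*Step 3 (the encoder).* Take $y^w$ and $P_w$ from Lemma 5. Since $o^U_0$ is non-atomic, there are measurable maps $F_w$ with $F_w(o^U_0)\sim P_w$. If the cell $\lfloor q\,o^P_t\rfloor$ has address $(w,j)$, let $Z_t$ be the $j$-th letter of $F_w(o^U_{t+N-j})$. Otherwise let $Z_t=0$. The span is $N$, which is at most $H_n$ for large $n$.

With probability at least $1-1/C-o(1)$, the cell $c+p$ has an address $(w,j)$ with $j\le N-n+1$. Given this event, the address is uniform over such pairs and independent of (U). When (1) also holds, the address at time $t\le n$ is $(w,j+t-1)$. All $n$ states then read the same frame $o^U_{N-j+1}$, so $Z_{1:n}$ consists of letters $j,\dots,j+n-1$ of a single sample from $P_w$. Lemma 5 gives

$$\mathrm{TV}(\operatorname{law}Z_{1:n},\operatorname{law}X_{1:n})\le1/C+o(1).$$

All letters are bounded by $\Lambda$. A maximal coupling therefore gives $\operatorname{gap}_n(Z)\le\delta+2\Lambda\sqrt{1/C+o(1)}<\gamma$ for large $n$.

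Finally, estimate $Z_1$ by $y^w_j$, where $(w,j)$ is the address of $c+p$, and by zero if there is no address. This estimate is a function of $\theta_0$. By (1), boundedness and Lemma 5, its mean squared error is at most $a^2+o(1)$. Hence $\limsup_nV_n(\gamma)\le a^2$. Let $\delta\downarrow0$ and $R_1\uparrow R$.

**Claim (iii).** A state of finite span can be shifted to read only the future, without changing $V$ or its window law. Apply Lemma 1. □

### Theorem 3: Long windows identify the signal

*Let the distractor in (E) be noisy. It need not be aperiodic.*

*(i) Every state with trivial past tail $\bigcap_k\sigma(Z_{\le-k})$ is independent of $\theta_0$ as a process.*

*Suppose further that $o^S_t$ is an injective measurable function of $s_t$, where $s$ is a centered Gaussian process with $\mathbb E[s_ts_{t'}^\top]=\rho^{|t-t'|}\mathbf I_K$ and $0<\rho<1$.*

*(ii) Let $\Phi,\Psi$ have span $H$ and the $n$-window law of $s$. If $\mathcal L(\Phi,\Psi)\le2K(1-\rho)+\delta$ with $\delta\ge0$, there is a measurable orthogonal matrix $O(\theta)$ such that*

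$$\mathbb E|\Phi-O(\theta_0)s_0|^2\le\mathcal E:=\frac{32\,I_{n+H-1}/n+3\delta}{\rho(1-\rho)} .$$

*For a frame encoder $Z_t=F(o_t)$ and $n\ge2$, the window constraint alone gives this bound for $\Phi=Z_0$, with $H=1$ and $\delta=0$. In that case also $\mathbb E|O(\theta_1)-O(\theta_0)|^2\le7\mathcal E$.*

*(iii) Require both states to have the entire trajectory law of $s$, with no restriction on span. The minimum of $\mathcal L$ is $2K(1-\rho)$. The minimizers are exactly*

$$\Phi=O(\theta_0)s_0,\qquad\Psi=O(\theta_0)s_1,$$

*with $O$ orthogonal and $O\circ g=O$. If $g$ is ergodic, $O$ is constant.*

*Proof.* **Claim (i).** Let $\zeta_t$ be a fixed finite-valued function of $Z_{t-k:t+k}$, and let $\xi_t=\xi(\theta_t)$ be finite-valued. The chain rule gives

$$m\operatorname{Ent}(\zeta_0\mid Z_{\le k-\ell})\le\operatorname{Ent}(\zeta_\ell,\zeta_{2\ell},\dots,\zeta_{m\ell})\le\operatorname{Ent}(\xi_{1:m\ell})+m\operatorname{Ent}(\zeta_0\mid\xi_0).$$

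Divide by $m$ and let $m\to\infty$, using Lemma 2. Then let $\ell\to\infty$, using reverse martingale convergence and the trivial tail. We obtain $\operatorname{Ent}(\zeta_0)\le\operatorname{Ent}(\zeta_0\mid\xi_0)$. So all such $\zeta_0$ and $\xi_0$ are independent, which proves the claim.

**Claim (ii).** *Step 1 (the loss favors linear features).* Regress conditionally on $\theta_0$:

$$\Phi=m+As_0+r,\qquad\Psi=m'+A's_1+r'.$$

Here $m,A,m',A'$ are functions of $\theta_0$. The remainders $r$ and $r'$ are conditionally orthogonal to affine functions of $s_0$ and $s_1$, respectively. Thus $K=\|m\|^2+\|A\|^2+\|r\|^2$, and likewise with primes.

Given $\theta_0$, the variables $h,s_0,s_1,\tau$ form a Markov chain. In $\mathbb E\langle\Phi,\Psi\rangle$ we may therefore replace $r$ by $\mathbb E[r\mid\theta_0,s_0]$ and $r'$ by $\mathbb E[r'\mid\theta_0,s_1]$. These have Hermite degree at least two. By Mehler's formula, the transition multiplies degree $k$ by $\rho^k$, so

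$$\mathbb E\langle\Phi,\Psi\rangle\le\|m\|\|m'\|+\rho\,\mathbb E\operatorname{tr}(A^\top A')+\rho^2\|r\|\|r'\| .$$

Using $2xy\le x^2+y^2$ and the two identities for $K$ gives

$$\mathcal L-2K(1-\rho)\ge\rho\|A-A'\|^2+\rho(1-\rho)\big(\|r\|^2+\|r'\|^2\big)-(1-\rho)\big(\|m\|^2+\|m'\|^2\big).\tag{2}$$

*Step 2 (the window controls conditional laws).* Let $Z$ be either state. The covariance of $s_{1:n}$ has operator norm at most $2/(1-\rho)$. Since $Z_{1:n}\sim s_{1:n}$, the transport inequality gives

$$\mathbb E\,W_2^2\big(\operatorname{law}(Z_{1:n}\mid\theta_0),\operatorname{law}s_{1:n}\big)\le\frac{4\,I(\theta_0;Z_{1:n})}{1-\rho}\le n\eta,\qquad\eta:=\frac{4I_{n+H-1}}{(1-\rho)n}.$$

The squared distance is at least the sum of the $n$ squared distances between one-time marginals. By stationarity these have equal expectations, so each expectation is at most $\eta$.

Let $w(\theta_0)$ be the $W_2$ distance from $\operatorname{law}(As_0+r\mid\theta_0)$ to $\mathcal N(0,\mathbf I)$. Separating the means yields

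$$\|m\|^2+\|w\|^2\le\eta,\qquad\|m'\|^2\le\eta .$$

By (2), $\|r\|^2\le2\eta/\rho+\delta/(\rho(1-\rho))$.

*Step 3 (the linear part is nearly orthogonal).* Choose a measurable polar decomposition $A=(AA^\top)^{1/2}O$ with $O$ orthogonal. Then

$$|A-O|=W_2\big(\mathcal N(0,AA^\top),\mathcal N(0,\mathbf I)\big)\le w+\mathbb E[|r|^2\mid\theta_0]^{1/2}.$$

Consequently,

$$\|\Phi-Os_0\|^2=\|m\|^2+\|A-O\|^2+\|r\|^2\le2\eta+3\|r\|^2\le\mathcal E .$$

For a frame encoder take $\Psi=Z_1$. The two-frame law gives $\mathcal L=2K(1-\rho)$, and $A'=A\circ g$. By (2), $\|A\circ g-A\|^2\le2\eta/\rho=\mathcal E/4$. Since $\|A-O\|^2\le\mathcal E$, the triangle inequality gives $\|O\circ g-O\|\le\frac52\sqrt{\mathcal E}$.

**Claim (iii).** The process $s$ has trivial tail, so by (i) both states are independent of $\theta_0$. Hence $m=m'=0$, and each state has conditional covariance $\mathbf I$. Inequality (2) did not use the span, so it gives $\mathcal L\ge2K(1-\rho)$. The pair $(s_0,s_1)$ attains this value.

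At equality, $r=r'=0$ and $A=A'=:O$, with $OO^\top=\mathbf I$. The two-frame law requires

$$K\rho=\rho\,\mathbb E\operatorname{tr}\big(O(\theta_0)^\top O(\theta_1)\big),$$

which forces $O\circ g=O$. Conversely, every such $O$ gives a feasible pair with loss $2K(1-\rho)$. □
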